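# A Short Convergence Proof for the Approximate Projected Consensus Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the convergence theorem of Lou, Shi, Johansson and Hong for the approximate projected consensus algorithm, under its original hypotheses. We track the largest squared distance from a node to a feasible point, rescaled to absorb the angle errors. Its decrease over one time window bounds both the disagreement between the nodes and their projection residuals, and the theorem follows by telescoping. No product of stochastic matrices and no consensus theorem is used. The same estimate shows that the divergence condition on the projection accuracy need only hold node by node.

## 1 Introduction

Repeated averaging with neighbors is the basic mechanism by which a network reaches agreement, and its behavior on time-varying directed graphs is well understood [1]. In many tasks the agreed value must also satisfy constraints held privately by the nodes. For convex constraints, this is a distributed form of the convex feasibility problem, which has long been solved centrally by projection methods [2, 3]. Nedić, Ozdaglar and Parrilo [4] combined projection with averaging and proved convergence for doubly stochastic weights.

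Lou, Shi, Johansson and Hong [5] allowed row-stochastic weights and inexact projections, which may stop short of the set and point in a slightly wrong direction. Their main theorem gives convergence to a common feasible point if the relative step lengths have a divergent sum and the weighted angle errors have a finite sum. Their proof uses eight lemmas, including a lower bound on transition matrices and an imported robust consensus theorem. It establishes consensus and feasibility by separate arguments by contradiction.

Several cleaner analyses of related algorithms have appeared since. Nedić and Liu [6] treated exact projections with a quadratic Lyapunov function weighted by an absolute probability sequence. Li and Feng [7] used such weights, together with geometric convergence of the matrix products, for inexact iterations whose relaxation parameters stay away from 0 and 1. Proskurnikov and Cao [8] deduced from a theorem on averaging inequalities that the projection displacements vanish, and then appealed to Lin and Ren [9] for consensus; see also [10]. Fullmer, Wang and Morse [11, 12] considered a fixed family of paracontractions. They showed that the largest distance to a common fixed point strictly decreases over a suitable window, unless the nodes already agree on such a point.

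However, these results as stated do not cover the theorem of [5], where the step lengths may tend to zero. A strict decrease is then not enough, since one must know how it depends on the step length. We obtain this dependence by following a single chain of messages to the node that ends up farthest from a feasible point. The resulting inequality, a quantitative counterpart of the decrease in [11, 12], gives consensus and feasibility at once. Ergodicity, absolute probability sequences and robust consensus are therefore not needed.

Sections 2 and 3 fix the notation and the model. Section 4 states and proves the theorem. Section 5, on which that proof does not depend, weakens the divergence condition and recovers the necessary condition of [5]. Section 6 concludes.

## 2 Preliminaries

All digraphs have node set $\mathcal V=\{1,\dots,n\}$ and, as in [5], contain every loop $(i,i)$. An arc $(i,j)$ means that $i$ receives information from $j$. A digraph is strongly connected if each node can be reached from every other node along arcs.

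Let $K\subseteq\mathbb R^m$ be nonempty, closed and convex. We write $P_K(x)$ for the Euclidean projection of $x$ onto $K$, and $|x|_K=|x-P_K(x)|$ for the distance, which is 1-Lipschitz in $x$. For $z\in K$ we have $\langle x-P_K(x),z-P_K(x)\rangle\le0$, or equivalently

$$|P_K(x)-z|^2+|x|_K^2\le|x-z|^2. \tag{1}$$

If $y=\sum_j a_jp_j$ with $\sum_ja_j=1$, expanding the squares gives

$$|y-z|^2=\sum_j a_j\big(|p_j-z|^2-|y-p_j|^2\big)\quad\text{for every }z. \tag{2}$$

## 3 Problem Formulation

We recall the model of [5]. Node $i$ holds a set $X_i\subseteq\mathbb R^m$, and the nodes seek a point of $X_0=\bigcap_{i=1}^nX_i$, which is assumed nonempty.

**A1** *(Convexity)* Each $X_i$ is closed and convex.

### 3.1 Communication Graphs

At time $k\ge0$ the network has arc set $\mathcal E(k)$. Node $i$ gives weight $a_{ij}(k)$ to each $j$ in $\mathcal N_i(k)=\{j:(i,j)\in\mathcal E(k)\}$.

**A2** *(Weights Rule)* There is $\eta\in(0,1)$ such that, for all $i$ and $k$, the weights $a_{ij}(k)$, $j\in\mathcal N_i(k)$, are at least $\eta$ and sum to 1.

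**A3** *(Connectivity)* For some integer $T\ge1$ and all $k\ge0$, the arcs in $\bigcup_{k\le s<k+T}\mathcal E(s)$ form a strongly connected digraph on $\mathcal V$.

### 3.2 Approximate Projection

**Definition 3.1.** Let $0\le\theta<\pi/2$, $x\notin K$ and $w=P_K(x)$. A point $p$ is an *approximate projection* of $x$ onto $K$ with angle $\theta$ if

$$\langle p-x,w-x\rangle\ge|p-x|\,|x|_K\cos\theta\qquad\text{and}\qquad\langle x-w,p-w\rangle\ge0.$$

It is *supporting* if the second inequality is an equality. For $x\in K$, the only approximate projection is $x$, and it counts as supporting.

Every approximate projection has the form $p=(1-\alpha)x+\alpha q$ with $\alpha\in[0,1]$ and $q$ supporting. If $p\ne x$, take $\alpha=\langle p-x,w-x\rangle/|x|_K^2$ and $q=x+(p-x)/\alpha$. If $p=x$, one may take $\alpha=0$ and $q=P_K(x)$.

For a supporting $q$, the error $e=q-P_K(x)$ satisfies

$$|q-x|^2=|x|_K^2+|e|^2,\qquad |e|\le|x|_K\tan\theta. \tag{3}$$

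Indeed, $e$ is orthogonal to $x-P_K(x)$, so the first inequality of the definition becomes $|q-x|\cos\theta\le|x|_K$.

### 3.3 Distributed Iterative Algorithm

At time $k$, node $j$ computes an approximate projection $p_j(k)$ of its state $x_j(k)$ onto $X_j$ with angle $\theta_k$. The nodes then average:

$$x_i(k+1)=\sum_{j\in\mathcal N_i(k)}a_{ij}(k)p_j(k),\qquad p_j(k)=(1-\alpha_{j,k})x_j(k)+\alpha_{j,k}q_j(k). \tag{4}$$

Here $q_j(k)$ is supporting and $\alpha_{j,k}\in[0,1]$. Where this representation is not unique, any choice is allowed.

**A4** The angles satisfy $0\le\theta_k\le\theta^*$ for a constant $\theta^*<\pi/2$.

## 4 Main Result and Convergence Analysis

Put $\alpha_k^-=\min_j\alpha_{j,k}$ and $\alpha_k^+=\max_j\alpha_{j,k}$. The following is Theorem 4.1 of [5], where its conclusion is called global optimal consensus.

**Theorem 4.1.** *Assume **A1**–**A4**, $\sum_k\alpha_k^-=\infty$ and $\sum_k\alpha_k^+\theta_k<\infty$. Then, for any initial states, there is $x^*\in X_0$ such that $x_i(k)\to x^*$ for every $i$.*

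**Remark 4.1.** The individual devices used below are known. Passing a gap along arcs at the cost of a factor $\eta$ is standard in consensus theory [1] and is used in [5]. Nedić and Liu [6] bound disagreement by a form of (2) and the Cauchy–Schwarz inequality along a path. Absorbing multiplicative errors into a product is a device used by Robbins and Siegmund [13], and our last step is the usual Fejér argument [3]. Our contribution is to combine them into the single estimate of Lemma 4.3.

### 4.1 Lemmas

Throughout this subsection, we assume **A1**–**A4** and $\sum_k\alpha_k^+\theta_k<\infty$. Define

$$g_j(k)=\alpha_{j,k}|q_j(k)-x_j(k)|^2,\qquad \varepsilon_k=2\alpha_k^+(\tan\theta_k+\tan^2\theta_k).$$

Since $\tan\theta_k\le\theta_k/\cos\theta^*$ and $\tan\theta_k\le\tan\theta^*$, the sequence $\varepsilon_k$ is summable. By (3) and (4),

$$\alpha_{j,k}|x_j(k)|_{X_j}^2\le g_j(k),\qquad |p_j(k)-x_j(k)|^2\le g_j(k). \tag{5}$$

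The first lemma extends (1) to approximate projections.

**Lemma 4.1.** *For every $z\in X_j$,*

$$|p_j(k)-z|^2+g_j(k)\le(1+\varepsilon_k)|x_j(k)-z|^2.$$

*Proof.* Drop the indices, and put $w=P_{X_j}(x)$, $e=q-w$ and $\tau=\tan\theta_k$. By (1) and (3), we have $|w-z|\le|x-z|$ and $|e|\le\tau|x-z|$, and so

$$|q-z|^2+|q-x|^2=|w-z|^2+|x|_{X_j}^2+2\langle e,w-z\rangle+2|e|^2\le(1+2\tau+2\tau^2)|x-z|^2.$$

Multiply by $\alpha$ and add the convexity inequality $|p-z|^2\le(1-\alpha)|x-z|^2+\alpha|q-z|^2$. $\square$

Let $L=nT$. The next lemma is the familiar fact that a message can reach any node in $L$ steps.

**Lemma 4.2.** *For all nodes $j,r$ and every $k$, there are nodes $j=j_k,j_{k+1},\dots,j_{k+L}=r$ with $j_t\in\mathcal N_{j_{t+1}}(t)$ for $k\le t<k+L$.*

*Proof.* Let $S_k=\{j\}$ and $S_{t+1}=\{i:\mathcal N_i(t)\cap S_t\ne\emptyset\}$. The loops give $S_t\subseteq S_{t+1}$. If $S_t\ne\mathcal V$, then by **A3** some node outside $S_t$ has a neighbor in $S_t$ at a time in $[t,t+T)$, so $S_{t+T}$ is strictly larger than $S_t$. Hence $S_{k+L}=\mathcal V$. $\square$

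Now set

$$c_k=\prod_{l\ge k}(1+\varepsilon_l)\in[1,\infty),\qquad M_k(z)=c_k\max_i|x_i(k)-z|^2.$$

**Lemma 4.3.** *For every $z\in X_0$, the sequence $M_k(z)$ is nonincreasing. Moreover, the numbers $\Delta_k=\eta^{-L}\big(M_k(z)-M_{k+L}(z)\big)$ are summable and satisfy*

$$g_j(k)\le\Delta_k,\qquad |x_i(k)-x_j(k)|^2\le8L\Delta_k\qquad\text{for all }i,j,k. \tag{6}$$

*Proof.* Write $M_k=M_k(z)$, and put

$$V_i(t)=c_t|x_i(t)-z|^2,\qquad b_{ij}(t)=g_j(t)+|x_i(t+1)-p_j(t)|^2.$$

Apply (2) to the average in (4), use Lemma 4.1, and multiply by $c_{t+1}$. Since $c_{t+1}(1+\varepsilon_t)=c_t$ and $c_{t+1}\ge1$, we get

$$V_i(t+1)\le\sum_{j\in\mathcal N_i(t)}a_{ij}(t)\big(V_j(t)-b_{ij}(t)\big). \tag{7}$$

Thus $M_{t+1}\le M_t$, and telescoping gives $\sum_k\Delta_k\le L\eta^{-L}M_0$.

Fix $k$, and for $t\ge k$ subtract both sides of (7) from $M_k$. Every term $M_k-V_j(t)+b_{ij}(t)$ of the resulting average is nonnegative, so we may keep just one:

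$$M_k-V_i(t+1)\ge\eta\big(M_k-V_j(t)+b_{ij}(t)\big)\qquad\text{for }j\in\mathcal N_i(t). \tag{8}$$

Choose $r$ with $V_r(k+L)=M_{k+L}$. Given any $j$, iterate (8) along the chain from $j$ to $r$ in Lemma 4.2, starting from $M_k-V_j(k)\ge0$. This gives

$$M_k-M_{k+L}\ \ge\ \eta^L\sum_{t=k}^{k+L-1}b_{j_{t+1}j_t}(t). \tag{9}$$

So the sum in (9) is at most $\Delta_k$, and its first term shows that $g_j(k)\le\Delta_k$.

The $2L$ segments

$$x_{j_t}(t)\to p_{j_t}(t)\to x_{j_{t+1}}(t+1),\qquad k\le t<k+L,$$

join $x_j(k)$ to $x_r(k+L)$. By (5) and (9), their squared lengths total at most $\Delta_k$. The Cauchy–Schwarz inequality yields $|x_j(k)-x_r(k+L)|\le\sqrt{2L\Delta_k}$. Since $r$ does not depend on $j$, the triangle inequality completes (6). $\square$

### 4.2 Proof of Theorem 4.1

Apply Lemma 4.3 with any $z\in X_0$. The states are bounded, because $|x_i(k)-z|^2\le M_0(z)$. Since $\sum_k\Delta_k<\infty$ and $\sum_k\alpha_k^-=\infty$, there is a subsequence of times along which $\alpha_k^->0$ and $\Delta_k/\alpha_k^-\to0$. Refine it so that $x_1(k)$ converges to some $x^*$. Along this subsequence, (5) and (6) give, for every $j$,

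$$|x_j(k)-x_1(k)|^2\le8L\Delta_k\to0,\qquad |x_j(k)|_{X_j}^2\le\Delta_k/\alpha_k^-\to0.$$

The sets $X_j$ are closed, so $x^*\in X_0$. Also $M_k(x^*)\to0$ along the subsequence, since $c_k\le c_0$.

By Lemma 4.3 with $z=x^*$, the whole sequence $M_k(x^*)$ is nonincreasing, so it tends to zero. Hence $x_i(k)\to x^*$ for every $i$. $\square$

## 5 Nodewise Projection Accuracy

The condition $\sum_k\alpha_k^-=\infty$ asks the nodes to make progress at the same times. It can fail, for example, when they take turns projecting. Lemma 4.3 lets us remove this requirement by adapting the localization argument of Aharoni and Censor [2] for centralized block-iterative projections.

**Proposition 5.1.** *Assume **A1**–**A4** and $\sum_k\alpha_k^+\theta_k<\infty$. Then all states converge to a common point $x^*$, and $x^*\in X_j$ for every $j$ with $\sum_k\alpha_{j,k}=\infty$.*

*Proof.* By Lemma 4.3, the states are bounded and their differences tend to zero. So there is $x^*$ such that $\rho_k=\max_i|x_i(k)-x^*|$ has $\liminf_k\rho_k=0$. Choose $\sigma>0$ with $|x^*|_{X_j}\ge2\sigma$ whenever $x^*\notin X_j$. At a time $k$ with $\rho_k\le\sigma$, there are two cases for each $j$.

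(i) If $x^*\in X_j$, Lemma 4.1 gives $|p_j(k)-x^*|\le\rho_k+\sigma\varepsilon_k$.

(ii) If $x^*\notin X_j$, then $|q_j(k)-x_j(k)|\ge|x_j(k)|_{X_j}\ge\sigma$. Hence $|p_j(k)-x_j(k)|\le g_j(k)/\sigma$, and (6) gives $|p_j(k)-x^*|\le\rho_k+\Delta_k/\sigma$.

After averaging, $\rho_k\le\sigma$ therefore implies $\rho_{k+1}\le\rho_k+\beta_k$, where $\beta_k=\sigma\varepsilon_k+\Delta_k/\sigma$ is summable. Given $0<\delta\le\sigma$, choose $s$ with $\rho_s+\sum_{l\ge s}\beta_l\le\delta$. By induction, $\rho_k\le\rho_s+\sum_{l=s}^{k-1}\beta_l\le\delta$ for all $k\ge s$. Thus $\rho_k\to0$.

Finally, $\sum_k\alpha_{j,k}|x_j(k)|_{X_j}^2<\infty$ by (5) and (6), while $|x_j(k)|_{X_j}\to|x^*|_{X_j}$. If $\sum_k\alpha_{j,k}=\infty$, this limit must be zero. $\square$

We can now also recover Theorem 4.2 of [5], which shows that some divergence condition is necessary.

**Proposition 5.2.** *Assume **A1**–**A4**, and let $\bigcup_jX_j$ have finite diameter $d^*$. Suppose that $\theta_k=0$ and $\alpha_k^+<1$ for all $k$, and that $S=\sum_k\alpha_k^+<\infty$. Put $\Pi=\prod_k(1-\alpha_k^+)>0$. If all nodes start at a point $z^*$ with $|z^*|_{X_0}>d^*S/\Pi$, then they converge to a common point outside $X_0$.*

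*Proof.* Proposition 5.1 provides a common limit $y^*$. With $w=P_{X_0}(z^*)$, consider the affine function

$$\ell(x)=d^*+\frac{\langle z^*-w,x-w\rangle}{|z^*-w|}.$$

It is nonnegative on every $X_j$ and at most $d^*$ on $X_0$. By (3), $q_j(k)\in X_j$, so $\ell(p_j(k))\ge(1-\alpha_{j,k})\ell(x_j(k))$. Induction gives $\ell(x_i(k))\ge\ell(z^*)\prod_{l<k}(1-\alpha_l^+)$ for all $i$. Since $\Pi\ge1-S$,

$$\ell(y^*)\ge\Pi\big(d^*+|z^*|_{X_0}\big)>d^*(\Pi+S)\ge d^*.$$

Hence $y^*\notin X_0$. $\square$

## 6 Conclusions

We proved the convergence theorem of [5] at full strength from one estimate: over $nT$ steps, the decrease of the rescaled largest squared distance bounds both the squared disagreement and the weighted projection residuals. The proof uses only the projection inequality (1), the identity (2), reachability in the graph and compactness. The same estimate shows that summable weighted angle errors alone force convergence to a common point, and that this point lies in the set of every node whose own relative step lengths have a divergent sum.
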